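# Variance Lower Bounds for Probability Jaccard Signatures – Two Asymptotic Optimality Properties of ProbMinHash4

Claude

*Autonomous unpublished manuscript*

**Abstract.** ProbMinHash4 estimates the probability Jaccard similarity by the fraction of equal components in two signatures of size $m$, and it lowers the error by correlating the components. We bound how much further the error can be lowered. The bounds hold for every signature scheme on an infinite universe for which this fraction is unbiased. First, a scheme that is at least as accurate as ProbMinHash4 on one family of two-element pairs can reduce its variance on any pair with $n$ elements by at most $O(n^2m^{-2}\log^4m)$. This is negligible on the scale $1/m$ when $n=o(\sqrt m/\log^2m)$. Second, we consider large random sets whose elements carry common Pareto weights of index $\eta\in(0,1)$. In the limit $n\to\infty$, the mean variance of any scheme is at least $1-2(2^{-\eta}-1+\eta)/(\eta+\eta^2)$ times that of independent hashing. As $m\to\infty$, ProbMinHash4 attains this constant and ProbMinHash3 does not. Finally, we answer an open question of Ertl negatively: for every $m\ge2$, both algorithms are less accurate than independent hashing on some pairs.

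## 1 Introduction

Near-duplicate detection and similarity search often work with short signatures in place of the original objects. If objects are sets with nonnegative weights whose scale is irrelevant, a suitable measure is the probability Jaccard similarity [1]

$$J_P=\sum_{d:\,w_A(d)w_B(d)>0}\Bigg(\sum_{d'}\max\Big(\frac{w_A(d')}{w_A(d)},\frac{w_B(d')}{w_B(d)}\Big)\Bigg)^{-1}.$$

Suppose that each element $d$ independently draws a vector $(X_1(d),\dots,X_m(d))$ from a law $\nu$ whose marginals are all $\mathrm{Exp}(1)$. The *race with law $\nu$* computes the signature

$$z_k(A)=\arg\min_d X_k(d)/w_A(d),\qquad k=1,\dots,m.$$

Then

$$\hat J=\frac1m\sum_{k=1}^m\mathbb 1\big(z_k(A)=z_k(B)\big)\tag{1}$$

has mean $J_P$. P-MinHash [1] uses independent coordinates and has variance $J_P(1-J_P)/m$.

### 1.1 Correlated Components

With ideal random numbers and $m\ge2$, two of Ertl's ProbMinHash algorithms [2] are races with dependent coordinates. Each divides $(0,\infty)$ into intervals, called strata, and independently draws one point from the exponential distribution conditioned on each stratum.

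- **ProbMinHash4** uses $m$ strata of equal probability. It assigns their points to the components by a uniformly random permutation.
- **ProbMinHash3** uses the strata $[i\lambda,(i+1)\lambda)$, $i\ge0$, with $\lambda=\log\frac m{m-1}$. The points get independent uniform labels from $\{1,\dots,m\}$, and $X_k$ is the first point with label $k$.

The experiments in [2] show variance reductions of up to a factor of about two. We ask whether a different construction can do better.

Let the universe be $\mathbb N$. A *scheme* is any random map from nonzero, finitely supported weight functions to $m$-tuples over any alphabet. It is *unbiased* if (1) has mean $J_P$ for every pair. We impose no limit on time or memory and assume no independence between elements.

A *profile* $W=((a_1,b_1),\dots,(a_n,b_n))$ lists the weights in $A$ and $B$ of the $n$ elements of their union. Define

$$V(W)=m\cdot\sup\operatorname{Var}(\hat J),$$

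where the supremum is over all assignments of the profile to distinct elements. For a race, the assignment is irrelevant. P-MinHash has $V=J_P(1-J_P)$. We write $V_3$ and $V_4$ for ProbMinHash3 and ProbMinHash4.

### 1.2 Related Work

For unweighted sets, SuperMinHash [3], Fast Similarity Sketching [4], and C-MinHash [5] use dependent components to improve on MinHash [6]. Shrivastava [7] optimizes the variance among densification methods. These results concern particular algorithms or families. Moulton and Jiang [1] prove that $J_P$ is a Pareto optimal collision *probability*, which does not address the variance of a signature. We know of no earlier bound showing an algorithm to have optimal variance among all unbiased schemes for $J_P$.

ProbMinHash4 is Latin hypercube sampling [8] with one dimension per element. Stein [9] showed that such sampling asymptotically removes the variance of the additive part of an integrand, and Lemma 2 is a quantitative instance of this fact. Owen [10] showed that it increases the variance by a factor of at most $m/(m-1)$. Our task is to show that the non-additive part cannot be reduced for free.

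The reduction in Section 2.1 is in the spirit of the completeness of min-wise independent permutations [11] and of Yellott's work on Luce's choice axiom [12]. Averaging the variance over random subsets, as in Section 2.5, is an idea used by Szegedy and Thorup [13]. The quantity $\tau$ in that section is the extremal concurrence probability of Dombry, Ribatet, and Stoev [14], who identify it with Kendall's tau. Formula (9) is known from that theory [14], [15], and we include its short derivation.

### 1.3 Our Contributions

For $x>0$, let

$$T_x=((1,e^x),(e^x,1)).$$

Accuracy on these two-element profiles limits what a scheme can achieve on every other profile.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $m\ge2$ and $\varepsilon\ge0$. If an unbiased scheme satisfies $V(T_x)\le(1+\varepsilon)V_4(T_x)$ for all $x>0$, then every profile $W$ with $n$ elements satisfies*

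$$V(W)\ge V_4(W)-Cn^2\Big(\varepsilon+\frac1m\Big)\log^4m .$$

The error term does not depend on the weights. With $\varepsilon=0$, the theorem says that ProbMinHash4 is Pareto optimal up to an additive $o(1)$ in $V$, uniformly for $n=o(\sqrt m/\log^2m)$.

The second result concerns large sets and needs no hypothesis about small ones. Fix $\eta,\theta\in(0,1)$, and draw independent weights $w_1,\dots,w_n$ with $\Pr(w_i>t)=t^{-\eta}$ for $t\ge1$. Independently, put element $i$ with weight $w_i$ into both sets with probability $\theta$, and otherwise into one set chosen by a fair coin. Call the resulting profile $W_n$, and let

$$r_n=\frac{\mathbb E\,V(W_n)}{\mathbb E\,J_P(1-J_P)},$$

where both integrands count as zero if a set is empty.

**Theorem 2.** *For every $m$ and every unbiased scheme,*

$$\liminf_{n\to\infty}r_n\ \ge\ c(\eta):=1-\frac{2\,(2^{-\eta}-1+\eta)}{\eta(1+\eta)} .$$

*The iterated limit $\lim_{m\to\infty}\lim_{n\to\infty}r_n$ equals $c(\eta)$ for ProbMinHash4. For ProbMinHash3 it equals $1/2$, which is strictly larger.*

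It was left open in [2] whether these two algorithms are never worse than P-MinHash.

**Theorem 3.** *For every $m\ge2$ and all sufficiently small $x>0$, both $V_3(T_x)$ and $V_4(T_x)$ exceed $J_P(1-J_P)$.*

## 2 Methodology

We first reduce arbitrary schemes to races. The covariance of two components then splits into a part that is linear in their dependence and a remainder. ProbMinHash4 asymptotically exhausts the gain available from the linear part. For Theorem 1, we bound the remainder by a Fourier norm that the profiles $T_x$ control. For Theorem 2, the remainder turns out to be nonnegative.

Throughout, $C$ denotes absolute constants and $\beta=1/(m-1)$. We put $Y_k=\log X_k$. Its density $g(y)=\exp(y-e^y)$ is unimodal with maximum $1/e$, and $\Pr(|Y_k|\ge t)\le2e^{-t}$.

We write $\nu_{kl}$ for the joint law of coordinates $k$ and $l$, and $\gamma$ for the law of two independent coordinates. The same symbols are used on the $X$ and $Y$ scales. The signed measure $\delta_{kl}=\nu_{kl}-\gamma$ has zero marginals.

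### 2.1 Reduction to Races

Let $V_\nu$ denote $V$ for the race with law $\nu$.

**Lemma 1.** *For every unbiased scheme there is a random law $\nu$ with $\mathrm{Exp}(1)$ marginals such that $V(W)\ge\mathbb E\,V_\nu(W)$ for all $W$.*

*Proof.* Let $z_*$ be a uniformly random component. Its collision probability is exactly $J_P$, and any almost sure statement about $z_*$ holds for each component.

*Winners.* Different singletons almost surely have different values of $z_*$. A weight function $w$ collides with the singleton $\{d\}$ with probability $w(d)/\sum_e w(e)$. These probabilities sum to one, so $w$ collides with exactly one singleton in its support. Call that element its winner.

The similarity of $w$ and its restriction to a set $S$ equals the probability that the winner of $w$ lies in $S$. A collision implies this event, so the two events agree almost surely. In particular, the winner of $w$ wins every two-element restriction that contains it.

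*Two elements.* Proportional weight functions collide almost surely. Let $G_{de}(t)$ be the event that $d$ beats $e$ at weight ratio $t$. It has probability $t/(1+t)$. Two such weight functions with ratios $t<t'$ satisfy

$$1-J_P=\Pr(G_{de}(t'))-\Pr(G_{de}(t)).$$

The left side is the probability of the symmetric difference of the two events. Hence $G_{de}(t)\subseteq G_{de}(t')$ almost surely. Let $R_{de}$ be the infimum of the rational $t$ for which $G_{de}(t)$ occurs. Then $G_{de}(t)=\{R_{de}<t\}$ almost surely for each $t$, and $R_{ed}=1/R_{de}$.

*Three elements.* If $R_{de}R_{ef}R_{fd}<1$, there are rational weights for which $d$ beats $e$, $e$ beats $f$, and $f$ beats $d$. This contradicts the existence of a winner. Reversing the cycle excludes a product above one. Thus $R_{de}=R_{d1}/R_{e1}$, where $R_{11}=1$, and the winner of $w$ minimizes $R_{d1}/w(d)$. It follows that

$$\Pr(R_{d1}>t_d\text{ for }2\le d\le N)=\frac1{1+t_2+\dots+t_N}.$$

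So $(R_{d1})_d$ is distributed as $(E_d/E_1)_d$ for independent $\mathrm{Exp}(1)$ variables $E_d$. Dividing the sequence by the limit of its averages gives independent $\mathrm{Exp}(1)$ variables $X_*(d)$ that determine the same winners. Write $X_k(d)$ for their values when component $k$ is chosen.

*Empirical laws.* Let $\nu_N$ be the empirical law of the vectors $(X_k(d))_k$ for $d\le N$. Its marginals converge to $\mathrm{Exp}(1)$ almost surely, and their means are bounded by $m$ times the exponential law. Hence the random measures $\nu_N$ are tight. A subsequence converges in distribution to a random $\nu$ with exponential marginals.

For a given profile, $\mu\mapsto m\int(\hat J-J_P)^2\,d\mu^{\otimes n}$ is bounded. It is continuous at every law with continuous marginals, because ties then have probability zero. Its mean at $\nu_N$ is at most $V(W)+mn^2/N$, since $n$ uniform draws from $\{1,\dots,N\}$ are distinct except with probability at most $n^2/N$. Passing to the limit proves the lemma. ∎

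### 2.2 Variance Decomposition

Fix $W$. Let $f(y_1,\dots,y_n)$ indicate that one element is the strict winner of both sets when the logarithmic hash values are $y_1,\dots,y_n$. For independent arguments with density $g$, put

$$f_i(y)=\mathbb E(f\mid y_i=y)-J_P,\qquad \sigma^2(W)=J_P(1-J_P)-\sum_i\mathbb Ef_i^2 .$$

Two components with pair law $\mu=\gamma+\delta$ have covariance $\int f(y)f(y')\,d(\mu^{\otimes n}-\gamma^{\otimes n})$. Telescoping twice writes it as

$$\sum_i\int f_i(y)f_i(y')\,d\mu+Q_W(\mu),$$

where

$$Q_W(\mu)=\sum_{i<j}\int f(y)f(y')\;d\big(\mu^{\otimes(i-1)}\otimes\delta\otimes\gamma^{\otimes(j-i-1)}\otimes\delta\otimes\gamma^{\otimes(n-j)}\big).\tag{2}$$

Summing over components gives

$$V_\nu(W)=\sigma^2(W)+\frac1m\sum_i\operatorname{Var}\Big(\sum_kf_i(Y_k)\Big)+\frac1m\sum_{k\ne l}Q_W(\nu_{kl}).$$

By Lemma 1, every unbiased scheme therefore satisfies

$$V(W)\ge\sigma^2(W)+\frac1m\sum_{k\ne l}\mathbb E\,Q_W(\nu_{kl}).\tag{3}$$

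**Lemma 2.** *We have $|V_4(W)-\sigma^2(W)|\le(2n+1)/m$. Moreover, $V_4(T_x)-\sigma^2(T_x)\le5x/m$ and $V_4(T_x)\le3x$.*

*Proof.* Let $\Pi$ denote conditional expectation given the strata. For a centered function $\varphi$ and $k\ne l$, ProbMinHash4 satisfies $\mathbb E(\varphi(Y_l)\mid Y_k)=-\beta\,\Pi\varphi(Y_k)$. With the orthogonal Hoeffding decomposition $f=\sum_Sf_S$, this gives

$$V_4-\sigma^2=\sum_i\|f_i-\Pi f_i\|_2^2-\sum_{|S|\ge2}(-\beta)^{|S|-1}\|\Pi f_S\|_2^2 .$$

The second sum is at most $\beta J_P(1-J_P)$ in absolute value. On each stratum, the variance of $f_i$ is at most its oscillation, since that oscillation is at most one. Hence the first sum is at most $\sum_i\operatorname{TV}(f_i)/m$, where TV is total variation.

The probability that $i$ wins both sets is nonincreasing in $y_i$. The probability that another element wins both is nondecreasing. Thus $\operatorname{TV}(f_i)\le2$, which proves the first claim.

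For $T_x$, apart from ties, a collision fails exactly when $|y_1-y_2|<x$. Here $1-J_P=\tanh(x/2)\le x/2$, and $f_i(y)$ is a constant minus $\int_{-x}^xg(y+t)\,dt$. So $\operatorname{TV}(f_i)\le2x$, and the other claims follow. ∎

### 2.3 Two-Element Profiles

Set

$$P=24\log m,\qquad M=m^4,\qquad \varepsilon'=\varepsilon+1/m,\qquad\langle p\rangle=\max(1,|p|).$$

For $\delta=\delta_{kl}$ and integers $p,p'$, define

$$\hat\delta(p,p')=\int e^{2\pi\mathrm i(py+p'y')/P}\,d\delta(y,y'),\qquad \|\delta\|_*^2=\sum_{|p|,|p'|\le M}\frac{|\hat\delta(p,p')|^2}{\langle p\rangle\langle p'\rangle}.$$

Since $|\delta|\le\nu_{kl}+\gamma$, the measure $|\delta|$ has total mass at most 2, and its marginals have densities at most $2g$. Its mass outside the square $\Omega=(-P/4,P/4)^2$ is at most $8m^{-6}$.

**Lemma 3.** *Under the hypothesis of Theorem 1,*

$$\frac1m\sum_{k\ne l}\mathbb E\|\delta_{kl}\|_*^2\le C\varepsilon'\log^2m .$$

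*Proof.* Because $\delta$ has zero marginals, $f$ can be replaced by $1-f$ in (2) when $n=2$. This gives

$$Q_{T_x}(\gamma+\delta)=\iint\mathbb 1(\|v_1-v_2\|_\infty<x)\,d\delta(v_1)\,d\delta(v_2).$$

By (3), the hypothesis, and Lemma 2, we have $\frac1m\sum_{k\ne l}\mathbb E\,Q_{T_x}(\nu_{kl})\le5\varepsilon'x$. Average this over an exponentially distributed $x$ with mean $s\le1$. With $\kappa_s(v)=e^{-\|v\|_\infty/s}$, the result is

$$\frac1m\sum_{k\ne l}\mathbb E\iint\kappa_s(v_1-v_2)\,d\delta_{kl}\,d\delta_{kl}\le5\varepsilon's.\tag{4}$$

In the plane, $\|(y,y')\|_\infty=(|y+y'|+|y-y'|)/2$. Hence $\kappa_s$ factors in rotated coordinates, and its Fourier transform is positive:

$$\hat\kappa_s(\xi,\xi')=\frac{8s^2}{(1+s^2(\xi+\xi')^2)(1+s^2(\xi-\xi')^2)}.\tag{5}$$

Replace $\kappa_s$ by its periodization $\sum_{u\in\mathbb Z^2}\kappa_s(\cdot+Pu)$. This changes the integrand in (4) by at most $Ce^{-P/2}$ if $v_1,v_2\in\Omega$, and by at most $C$ otherwise. Each double integral therefore changes by $O(m^{-6})$.

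The periodization has an absolutely convergent Fourier series. With $G(p,p')=\frac1m\sum_{k\ne l}\mathbb E|\hat\delta_{kl}(p,p')|^2$, we obtain

$$\frac1{P^2}\sum_{p,p'}\hat\kappa_s\Big(\frac{2\pi p}P,\frac{2\pi p'}P\Big)G(p,p')\le5\varepsilon's+Cm^{-5}.$$

Let $P\le R\le PM$ and take $s=P/R$. By (5), all terms are nonnegative, and the coefficient of $G(p,p')$ is at least $1/(CR^2)$ when $|p|,|p'|\le R$. Since $Rm^{-5}\le\varepsilon'P$, it follows that

$$\sum_{|p|,|p'|\le R}G(p,p')\le C\varepsilon'PR.\tag{6}$$

Apply (6) with $R=2^jP$. The frequencies with $\max(|p|,|p'|)\le P$ contribute at most $C\varepsilon'P^2$ to the claimed sum. On each further dyadic shell, $\langle p\rangle\langle p'\rangle\ge R/2$, so that shell contributes at most $C\varepsilon'P$. Only $O(\log m)$ shells are needed. ∎

### 2.4 Arbitrary Profiles

The same norm controls the remainder for every profile.

**Lemma 4.** *For every profile with $n$ elements and every pair law $\mu=\gamma+\delta$ of a race,*

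$$|Q_W(\mu)|\le Cn^2\log^2m\,\big(\|\delta\|_*^2+m^{-2}\big).$$

*Proof.* Consider the term $(i,j)$ of (2). All its other factors are probability measures, so it suffices to prove a uniform bound with the other elements' values fixed. What remains is

$$\iint F(y_i,y_j)\,F'(y_i',y_j')\,d\delta(y_i,y_i')\,d\delta(y_j,y_j'),\tag{7}$$

where $F$ and $F'$ are restrictions of $f$.

A common winner is $i$, $j$, or one of the remaining elements. Among the remaining elements there is at most one candidate. Accordingly,

$$F(y_i,y_j)=I_1(y_i)I_2(y_j-y_i)+I_3(y_j)I_4(y_i-y_j)+I_5(y_i)I_6(y_j),$$

where $I_1,\dots,I_6$ are indicators of intervals, possibly empty or unbounded. The same holds for $F'$.

Intersect each interval with $(-P/2,P/2)$ and extend its indicator with period $P$. The functions $F,F'$ remain bounded by 3 and are unchanged on $\Omega$. So (7) changes by $O(m^{-6})$.

The $p$-th Fourier coefficient of a periodic interval indicator is at most $1/\langle p\rangle$ in absolute value. Hence the coefficients of $F$ and $F'$ are bounded by the symmetric kernel

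$$K(p,q)=\frac1{\langle p+q\rangle\langle q\rangle}+\frac1{\langle p+q\rangle\langle p\rangle}+\frac1{\langle p\rangle\langle q\rangle}.$$

In each product, one of the two factors in the denominator is at least $\max(\langle p\rangle,\langle q\rangle)/2$. This gives

$$\sum_{\max(|p|,|q|)>M}K(p,q)^2\le\frac CM,\qquad\sum_{|q|\le M}K(p,q)\le\frac{C\log M}{\langle p\rangle}\quad(|p|\le M).\tag{8}$$

Next, truncate both Fourier series to $|p|,|q|\le M$. Since $g$ is unimodal, its periodization is bounded by an absolute constant. Under $|\delta|\otimes|\delta|$, the pairs $(y_i,y_j)$ and $(y_i',y_j')$ therefore each have bounded density modulo $P$. By Parseval's identity and (8), each truncation error has squared $L^2(|\delta|\otimes|\delta|)$ norm at most $CP^2/M$. By Cauchy–Schwarz, truncation changes (7) by at most $CP^2/m^2$.

The truncated integral is bounded in absolute value by

$$\sum_{|p|,|q|,|p'|,|q'|\le M}K(p,q)K(p',q')\,|\hat\delta(p,p')|\,|\hat\delta(q,q')|.$$

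Bound the last product by the average of the two squares. The symmetry of $K$ and (8) then give the bound $C\log^2M\,\|\delta\|_*^2$. Summing over $i<j$ finishes the proof. ∎

*Proof of Theorem 1.* Inserting Lemmas 3 and 4 into (3) gives $V(W)\ge\sigma^2(W)-Cn^2\varepsilon'\log^4m$. By Lemma 2, we can replace $\sigma^2(W)$ by $V_4(W)$ after increasing $C$. ∎

### 2.5 Pareto Weights

We now prove the lower bound of Theorem 2, starting with a race. A component collides exactly when the winner of the union belongs to both sets. Let $N_i$ count the components in which $i$ wins the union, and let $e_i=N_i/m-w_i/\sum_jw_j$. Then $\hat J-J_P$ is the sum of $e_i$ over the intersection. Since $\sum_ie_i=0$, averaging its square over the choice of intersection gives $\theta(1-\theta)\sum_ie_i^2$. Therefore

$$\mathbb E\,V_\nu(W_n)=\frac{\theta(1-\theta)}m\sum_{k,l}\big(\tau_n(\nu_{kl})-\tau_n(\gamma)\big).$$

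Here $\tau_n(\mu)$ is the probability, including the random weights, that the same element wins the union in two components with pair law $\mu$.

**The limit $n\to\infty$.** For $(X,X')\sim\mu$, put $Z=X^{-\eta}/\Gamma(1-\eta)$ and define $Z'$ likewise. Both have mean one. The variable $U=w^{-\eta}$ is uniform on $(0,1)$, and the two winners minimize $U/Z$ and $U/Z'$. Substituting $U=v/n$ gives

$$\tau_n(\mu)=\mathbb E\int_0^n\Big(1-\tilde{\mathbb E}\min\Big(1,\frac vn\max\Big(\frac{\tilde Z}Z,\frac{\tilde Z'}{Z'}\Big)\Big)\Big)^{n-1}dv,$$

where tildes refer to an independent copy.

Replacing the maximum by $\tilde Z/Z$ gives a dominating integrand. Its integral, including the expectation, is one for every $n$. Its limit $e^{-v/Z}$ also has integral one. The generalized dominated convergence theorem thus applies. With $\Lambda(t)=\mathbb E\max(Z,tZ')$, it gives

$$\tau_n(\mu)\to\tau(\mu)=\mathbb E\frac Z{\Lambda(Z/Z')}=\int_0^\infty\frac t{\Lambda(t)}\,d\Lambda'(t).\tag{9}$$

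The last equality uses the right derivative $\Lambda'(t)=\mathbb E[Z'\,\mathbb 1(Z/Z'\le t)]$.

For $\mu=\gamma$, this function is $\Lambda_0(t)=(1+t^{1/\eta})^\eta$, and $\tau(\gamma)=\mathbb E(X+X')^{-\eta}/\Gamma(1-\eta)=1-\eta$. In particular, $\mathbb E\,J_P(1-J_P)\to\theta(1-\theta)\eta$. Every race therefore satisfies

$$\lim_{n\to\infty}r_n=1+\frac1{\eta m}\sum_{k\ne l}\big(\tau(\nu_{kl})-\tau(\gamma)\big).\tag{10}$$

**A tangent inequality.** With $u=\log\Lambda$, integration by parts gives

$$\int_0^R\frac t\Lambda\,d\Lambda'=Ru'(R)-u(R)+\int_0^Rt\,u'(t)^2\,dt.$$

Put

$$h=\log(\Lambda/\Lambda_0),\qquad\psi(t)=\frac{t\Lambda_0'(t)}{\Lambda_0(t)}=\frac{t^{1/\eta}}{1+t^{1/\eta}}.$$

Both $\Lambda$ and $\Lambda_0$ lie between $\max(1,t)$ and $1+t$, and both derivatives tend to one. Hence $|h|\le\log2$, $h(0)=h(\infty)=0$, and $Rh'(R)\to0$. Subtracting the identity for $\gamma$ leaves $\int(2\psi h'+th'^2)\,dt$. Another integration by parts yields

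$$\tau(\mu)-\tau(\gamma)=-2\int h\,d\psi+\int_0^\infty t\,h'(t)^2\,dt.\tag{11}$$

Since $\psi$ is increasing and $-h\ge1-e^h$, we conclude that

$$\tau(\mu)-\tau(\gamma)\ge L(\mu):=2\int\Big(1-\frac\Lambda{\Lambda_0}\Big)\,d\psi.\tag{12}$$

**The linear term.** Substitute $t=s^\eta$ and split the following integral at $s=x'/x$:

$$\int\min(x^{-\eta},t\,x'^{-\eta})\frac{d\psi(t)}{\Lambda_0(t)}=\int_0^\infty\frac{\min(1/x,s/x')^\eta}{(1+s)^{2+\eta}}\,ds=\frac{(x+x')^{-\eta}}{1+\eta}.$$

Because $\Lambda(t)=1+t-\mathbb E\min(Z,tZ')$, this shows that

$$L(\mu)=\frac2{(1+\eta)\Gamma(1-\eta)}\int(x+x')^{-\eta}\,d(\mu-\gamma).\tag{13}$$

Now $\Gamma(\eta)(x+x')^{-\eta}=\int_0^\infty v^{\eta-1}e^{-vx}e^{-vx'}dv$. So $\sum_{k,l}L(\nu_{kl})$ is a positive multiple of

$$\int_0^\infty v^{\eta-1}\operatorname{Var}\Big(\sum_ke^{-vX_k}\Big)\,dv\ \ge0.$$

By (13), each diagonal term equals

$$L(\nu_{kk})=\frac{2(2^{-\eta}-1+\eta)}{1+\eta}=\eta\,(1-c(\eta)).\tag{14}$$

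Hence $\sum_{k\ne l}L(\nu_{kl})\ge-m\eta(1-c(\eta))$. Together with (10) and (12), this gives $\lim r_n\ge c(\eta)$ for every race. Lemma 1 and bounded convergence extend the lower bound to every unbiased scheme.

### 2.6 The Constants of ProbMinHash3 and ProbMinHash4

Inequality (12) is tight to first order. To see this, let $\mu$ be symmetric and put $\Delta=\int(Z+Z')\,d|\mu-\gamma|$. For $t\le1$, both $|\Lambda-\Lambda_0|$ and $|\Lambda'-\Lambda_0'|$ are at most $\Delta$, so $|h|\le\Delta$ and $|h'|\le2\Delta$. Symmetry gives $h(t)=h(1/t)$, so $(0,1)$ and $(1,\infty)$ contribute equally to the last integral in (11). Therefore

$$\tau(\mu)-\tau(\gamma)=L(\mu)+O(\Delta^2).\tag{15}$$

**ProbMinHash4.** Let $\mu_m$ be the law of two independent draws from one uniformly chosen stratum. For $k\ne l$ we have $\delta_{kl}=-\beta(\mu_m-\gamma)$, so $\Delta\le4\beta$. By (10) and (15),

$$\lim_{n\to\infty} r_n=1-L(\mu_m)/\eta+O_\eta(1/m).$$

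Realize all $\mu_m$ with the same first coordinate $X$. The second coordinate then tends to $X$, and the kernel in (13) is dominated by $X^{-\eta}$. So $L(\mu_m)$ tends to the value (14), and the iterated limit is $c(\eta)$.

**ProbMinHash3.** Two given labels first occur in strata $i<j$, respectively, with probability $m^{-2}(1-2/m)^i(1-1/m)^{j-i-1}$. Dividing by the marginal probabilities shows that, on the product of strata $i$ and $j$, the density of $\nu_{kl}$ relative to $\gamma$ is

$$\rho=(1+\beta)(1-\beta^2)^{\min(i,j)}\,\mathbb 1(i\ne j),\tag{16}$$

with $0^0=1$. For points $x,x'$ in different strata, $(\rho-1)/\beta$ tends to $1-\min(x,x')$. It is bounded in absolute value by $1+4\min(x,x')$, since $\lambda\ge\beta/2$. Under $\gamma$, the probability that $X'$ shares the stratum of $X=x$ is at most $1/m$ and is asymptotic to $e^{-x}/m$.

Thus $\Delta=O_\eta(\beta)$, and dominated convergence gives

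$$\frac1\beta\int(x+x')^{-\eta}\,d\delta_{kl}\ \to\ \mathbb E_\gamma\frac{1-\min(X,X')}{(X+X')^\eta}-\int_0^\infty(2x)^{-\eta}e^{-2x}dx .$$

Under $\gamma$, the ratio $\min(X,X')/(X+X')$ is independent of the sum and has mean $1/4$. The limit therefore equals

$$\Gamma(2-\eta)-\tfrac14\Gamma(3-\eta)-\tfrac12\Gamma(1-\eta)=-\tfrac14\eta(1+\eta)\Gamma(1-\eta).$$

By (13), $L(\nu_{kl})/\beta\to-\eta/2$. By (10) and (15), the iterated limit is $1/2$.

Finally, $c(\eta)<1/2$ is equivalent to $4\cdot2^{-\eta}-4+3\eta-\eta^2>0$. This function vanishes at 0 and 1. It is strictly concave between them because $4\log^22<2$. This completes the proof of Theorem 2. ∎

## 3 Examples

### 3.1 Near-Duplicates

We prove Theorem 3 by showing that, for small $x$, mismatches in different components are positively correlated.

For both algorithms, $\nu_{kl}$ has a bounded density $\rho$ relative to $\gamma$. On $T_x$, a component mismatches when the two logarithmic hash values differ by less than $x$. Translation is continuous in $L^2$, so as $x\to0$,

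$$\Pr(k\text{ mismatches})\sim2x\int g^2,\qquad\Pr(k\text{ and }l\text{ mismatch})\sim4x^2\iint\rho^2g(y)^2g(y')^2\,dy\,dy'.$$

The second probability divided by the square of the first tends to $\mathbb E\rho(S,S')^2$. Here $S,S'$ are independent with density $4te^{-2t}$ on the $X$ scale. It suffices to show that this expectation exceeds one.

**ProbMinHash4.** Let $q_i$ be the probability that $S$ lies in stratum $i$. Cauchy–Schwarz on each stratum gives

$$\sum_iq_i^2\le\frac1m\int_0^\infty16t^2e^{-3t}dt=\frac{32}{27m}.$$

Since $\rho=m/(m-1)$ on distinct strata and $32/27<2-1/m$, we get

$$\mathbb E\rho^2\ge\Big(\frac m{m-1}\Big)^2\Big(1-\frac{32}{27m}\Big)>1.$$

**ProbMinHash3.** We have $\Pr(S\ge i\lambda)=(1+2i\lambda)e^{-2i\lambda}$. Put $\omega=(1-2/m)^2$ and $u_i=1+2\lambda(i+1)$. Summing the square of (16) over the smaller stratum index gives

$$\mathbb E\rho^2=2\sum_{i\ge0}\omega^iu_i\big((1-e^{-2\lambda})u_i-2\lambda\big).$$

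Let $v=2\lambda/(1-\omega)=\lambda(1+\beta)^2/(2\beta)$. The moments of the geometric distribution give

$$(1-\omega)\sum_i\omega^iu_i=1+v,\qquad(1-\omega)\sum_i\omega^iu_i^2=1+2v+2v^2-2\lambda v.$$

Also $2(1-e^{-2\lambda})/(1-\omega)=1+\beta/2$. Substitution yields

$$\mathbb E\rho^2-1=\beta\Big(\frac12+v-\frac{(3-\beta^2)v^2}{(1+\beta)^2}\Big).$$

From $\lambda=\log(1+\beta)\le\beta$ we get $v\le(1+\beta)^2/2$. Using this twice gives

$$\mathbb E\rho^2-1\ge\frac\beta2\big(1-v(1-\beta^2)\big)\ge\frac\beta2\Big(1-\frac{(1+\beta)^3(1-\beta)}2\Big)\ge\frac{5\beta}{64}>0,$$

because $(1+\beta)^3(1-\beta)\le27/16$. This proves Theorem 3. ∎

### 3.2 Practical Considerations

The loss in Theorem 3 is small for ProbMinHash4 at usual signature sizes. Owen's bound [10] gives $V_4\le\frac m{m-1}J_P(1-J_P)$ for every profile.

The hypothesis of Theorem 1 cannot be dropped. For even $m$, use antithetic pairs of coordinates $X$ and $-\log(1-e^{-X})$. On the profile $((1,1),(0,1))$, exactly one component of each pair collides. So $V=0$, whereas $V_4\to1/12$ by Lemma 2. Theorem 1 shows that, for large $m$, any scheme achieving such a gain must lose on some $T_x$.

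For the model of Theorem 2, the limiting variance ratios are as follows.

| Index $\eta$ | $\to0$ | 0.25 | 0.5 | 0.75 | $\to1$ |
|---|---|---|---|---|---|
| Optimum, attained by ProbMinHash4 | $2\log2-1\approx0.386$ | 0.418 | 0.448 | 0.475 | 0.5 |
| ProbMinHash3 | 0.5 | 0.5 | 0.5 | 0.5 | 0.5 |

At $\eta=1/2$, an index used in the runtime experiments of [2], the optimum is $(7-4\sqrt2)/3$. As $\eta\to1$, the best possible reduction tends to exactly a factor of two.

## 4 Outlook

We do not know whether the factor $n^2\log^4m$ in Theorem 1 can be reduced. It would be interesting to extend approximate Pareto optimality to all $n=o(m)$, possibly by using a larger family of test profiles. Our arguments rely on exact unbiasedness and on estimator (1). They do not cover biased schemes or estimators that use more of the signatures than the number of equal components.

## 5 Conclusion

Among unbiased schemes on an infinite universe, the variance of ProbMinHash4 is asymptotically optimal in two senses. For $n=o(\sqrt m/\log^2m)$, a gain of order $1/m$ on any pair forces a loss on a two-element pair. For large sets with common Pareto weights of index below one, its limiting mean variance is the smallest possible. Nevertheless, neither ProbMinHash3 nor ProbMinHash4 dominates independent hashing for any $m\ge2$.
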